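\documentclass[review]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}
\biboptions{authoryear}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G_n}
\newcommand{\dd}{\mathrm d}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{frontmatter}

\title{Decreasing kernels in convolution type intensity models: optimal recovery from one image, with or without the link function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The log-convolution model explains the intensity of a point pattern, such as eye fixations, by a local average of an image. We study its multichannel version, with isotropic decreasing kernels and an increasing link function which may be unknown. The image is a single realization of a Gaussian field whose spectrum decays like $|\xi|^{-2a}$, $a>1$. We prove that any number of kernels are almost surely determined, in a stable way, by the intensity on an arbitrarily small window. With about $n$ points, the minimax rate in $L^1$ is $n^{-1/(2a+3)}$. For the exponential link, it is attained by the shape-constrained Poisson likelihood. For an unknown and possibly discontinuous link, the same rate is attained, locally uniformly, by maximizing the area under the ROC curve. Neither method involves a smoothing parameter or the value of $a$.
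\end{abstract}

\begin{keyword}
Point processes \sep Intensity function \sep Convolution \sep Shape constraints \sep Single index model \sep Infill asymptotics.
\end{keyword}
\end{frontmatter}

\section{Introduction}

The intensity $\rho$ of a spatial point pattern is usually related to a covariate $Z$ through the value of $Z$ at the same location. One writes either $\log\rho(s)=\theta+\beta Z(s)$, or $\rho(s)=f\{Z(s)\}$ with an unknown function $f$ \citep{baddeley2012}. Many covariates act over a neighbourhood instead, and the weights given to that neighbourhood are then of interest in themselves \citep{heaton2011}.

Eye-movement data are a good example, since an observer is attracted by a patch of an image and not by a pixel. For such data, \citet{ccd2020} introduced the model $\log\rho=\beta*Z$, where $\beta$ is an unknown kernel. They estimate its Fourier coefficients by a penalized Poisson likelihood, prove an infill theorem for a fixed number of coefficients, and assess the fit by the area under the ROC curve (AUC). Among the problems they leave open are to make $\beta$ itself decreasing or compactly supported, to handle several channels such as the colours of the image, and to compare the dispersion of $\beta$ between populations.

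Some constraint on $\beta$ is needed for the model to have content. In the periodic setting, if no Fourier coefficient of $Z$ vanishes, every trigonometric polynomial is of the form $\beta*Z$, whatever the image. With two channels, the kernels $(Z_2,-Z_1)$ produce the zero function, so identifiability fails. There is also no reason for the response to the local average to be exponential, and saliency studies do fit a monotone nonlinearity together with a blur \citep{kummerer2015}. We therefore consider the model
\begin{equation}\label{eq:model}
\rho(s)=f\Big\{\sum_{i=1}^I(\beta_i*Z_i)(s)\Big\},\qquad s\in W,
\end{equation}
where the kernels $\beta_i$ are isotropic and decreasing and the link $f$ is increasing.

The aim of this paper is to determine what one image and one point pattern reveal about these kernels. We show that all of them are identified, however many there are and however small $W$ is, and we find the minimax rate. Our main result is that not knowing $f$ costs nothing in this rate, even if $f$ has jumps. The estimator that achieves this maximizes the AUC.

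Maximizing the AUC is a form of rank estimation \citep{han1987,cavanagh1998}. Its theory has been developed for independent covariate vectors, with an index of fixed \citep{sherman1993} or increasing dimension \citep{fan2020}; see also \citet{clemencon2008}. Independent covariates are likewise assumed for monotone single index models \citep{balabdaoui2019}, functional single index models \citep{chen2011}, and constrained least squares under an unknown link \citep{plan2016}. For a known link, \citet{zhang2025} obtain minimax rates for kernels from many independent inputs, and \citet{hall2007} estimate a point-spread function from a test pattern. For channels probed by one designed input, identifiability is limited by the total area of the supports \citep{pfander2008}. Our situation differs from these. The image is given, its patches are strongly dependent, and no new patch appears as the number of points grows. The main work is thus to prove a stability inequality for almost every single image.

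Section~\ref{sec:background} presents the model and the estimators, and Section~\ref{sec:results} states the results. Section~\ref{sec:discussion} discusses their limits. The proofs are in \ref{app:stability} and \ref{app:rates}.

\section{Background, model and estimation}\label{sec:background}

\subsection{Background and notation}

Let $W\subset\R^2$ be a closed rectangle with non-empty interior. We observe the image $Z=(Z_1,\dots,Z_I)^\top$ around $W$, and a point process $\bX_n$ on $W$ with intensity $n\rho$. The window and the image stay fixed as $n\to\infty$. For a function $h$ on $W$, let
\[
\G h=\frac1n\sum_{s\in\bX_n}h(s)-\int_Wh(s)\rho(s)\,\dd s .
\]
We write $B_r$ for the disc of radius $r$ centred at the origin, $\jb\xi=(1+|\xi|^2)^{1/2}$, and $\widehat h(\xi)=\int h(s)e^{-\mathrm i\xi\cdot s}\dd s$.

\subsection{The model}

We assume that an upper bound on the range of the kernels is known, and take it as the unit of length. The window may be arbitrarily small in this unit. Fix $M>1/(\pi I)$. Let $\cD$ be the set of $\beta=(\beta_1,\dots,\beta_I)$ with $\beta_i(s)=b_i(|s|)$, where $b_i$ is non-increasing, takes values in $[0,M]$, and vanishes beyond $1$. We write
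\[
T\beta=\sum_{i=1}^I\beta_i*Z_i .
\]
The log-convolution model is $\rho=\exp(\theta+T\beta)$, with $(\theta,\beta)\in[-M,M]\times\cD$.

When the link is unknown, a common scale factor can be moved from $\beta$ to $f$. We then take $\beta$ in
\[
\cB=\Big\{\beta\in\cD:\ \sum_{i=1}^I\int\beta_i=1\Big\}.
\]
We assume that $\rho=f(T\beta)$ and that, for some constant $L$,
\begin{equation}\label{eq:link}
0\le f\le L\quad\text{and}\quad f(y)-f(x)\ge (y-x)/L\quad\text{for $x<y$ in $T\beta(W)$}.
\end{equation}
No continuity is required of $f$. The sets $\cD$ and $\cB$ carry the $L^1$ topology, for which they are compact.

\subsection{Estimation procedures}

For the log-convolution model, $(\hat\theta,\hat\beta^{\rm P})$ maximizes the Poisson likelihood
\[
\frac1n\sum_{s\in\bX_n}(\theta+T\beta)(s)-\int_W e^{\theta+T\beta}
\]
over $[-M,M]\times\cD$. This is a concave problem on a convex set.

For the unknown link, define the rank transform of a function $u$ on $W$ by
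\[
\rk_u(s)=\frac12+\frac1{2|W|}\int_W\sgn\{u(s)-u(t)\}\,\dd t .
\]
The average of $\rk_u$ over the observed points is the AUC of the map $u$ \citep[Section~6.7.3]{baddeley2015}. Let $\cB_n\subset\cB$ be any finite $n^{-1/2}$-net for the $L^1$ norm with $\log|\cB_n|=o(n)$. Such nets exist, since bounded monotone functions have $L^1$ entropy $O(1/\varepsilon)$. The net is only a numerical grid, which depends neither on the image nor on the link. We set
\begin{equation}\label{eq:auc}
\hat\beta^{\rm A}\in\mathop{\rm argmax}_{\beta\in\cB_n}\ \sum_{s\in\bX_n}\rk_{T\beta}(s).
\end{equation}

For very rough images we use one refit. Fix an enumeration $W_1,W_2,\dots$ of the closed dyadic subrectangles of $W$. Select the first $W_k$ such that
\[
\min_{W_k}|\nabla T\hat\beta^{\rm A}|\ge\tfrac12\max_W|\nabla T\hat\beta^{\rm A}|,
\]
and let $\hat\beta^{\rm R}$ be the estimator \eqref{eq:auc} computed with $W_k$ in place of $W$.

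\section{Infill asymptotic results}\label{sec:results}

\subsection{Notation and assumptions}

All probabilities and expectations involving $\bX_n$ are conditional on $Z$. Our assumptions are the following.
\begin{itemize}
\item[{[H1]}] $Z$ is a continuous, centred, stationary Gaussian field. For some $a>1$, the eigenvalues of its spectral density matrix $S(\xi)$ lie between two positive multiples of $\jb\xi^{-2a}$.
\item[{[H2]}] $\log\E\exp(n\G h)\le Ln\|h\|_2^2$ for all $n$ and all $h$ with $\|h\|_\infty\le1/L$.
\end{itemize}
Assumption [H1] allows correlated and anisotropic channels. An invertible mixture of independent Mat\'ern fields of smoothness $a-1$ is an example. By the Cameron--Martin theorem, the results remain true if a fixed function that is locally in $H^a$ is added to $Z$.

Assumption [H2] is an exponential form of the variance condition of \citet{ccd2020}. Expanding the Laplace functional shows that it holds for Poisson processes with bounded $\rho$. It also holds for the pooled fixations of $n$ independent and identically distributed observers, each making a bounded number of arbitrarily dependent fixations.

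Define
\[
\|\beta\|_*^2=\int|\widehat\beta(\xi)|^2\jb\xi^{-2a}\,\dd\xi,\qquad \delta_n=n^{-(a+1)/(2a+3)} .
\]
Let $\cH$ be the closure, for $\|\cdot\|_*$, of the real, smooth, radial $I$-tuples with compact support in the open disc $B_2$. It is a Hilbert space of compactly supported distributions, and it contains $\cD$.

\subsection{Main results}

The first result concerns identifiability and involves no point process.

\begin{theorem}\label{thm:stability}
Assume [H1].

(i) Almost surely, for every disc $V\subset\R^2$ there is $C<\infty$ such that, for all $\theta\in\R$ and $\beta\in\cH$,
\[
C^{-1}(|\theta|+\|\beta\|_*)\le\|\theta+T\beta\|_{L^2(V)}\le C(|\theta|+\|\beta\|_*).
\]

(ii) Let $\beta^0\in\cB$. Almost surely, for every disc $V$ there are $c>0$ and a neighbourhood $\cV$ of $\beta^0$ in $\cB$ such that
\[
\|T\beta'-F(T\beta)\|_{L^2(V)}\ge c\,\|\beta'-\beta\|_*
\]
for all $\beta\in\cV$, all $\beta'\in\cB$ and all continuous $F:\R\to\R$.
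\end{theorem}

By (i), the multichannel log-convolution model is identifiable without any normalization of the kernels. Also, an error measured by $\|\cdot\|_*$ controls the prediction error on any other image satisfying [H1]. Statement (ii) says that a wrong kernel cannot be compensated by a change of link. The reason is that, at high frequencies, $T\beta'$ oscillates in all directions, whereas $F(T\beta)$ is constant along a fixed family of curves.

To state the next result, let $\ell$ be a continuous linear functional on $\cH$, such as $\int\beta_i$ or $\int|s|^2\beta_i(s)\dd s$. By Theorem~\ref{thm:stability}(i), there is $g\in L^2(W)$, depending only on $\ell$ and $Z$, such that $\int_Wg\,(\theta+T\beta)=\ell(\beta)$ for all $\theta$ and $\beta$. With $\hat\rho=\exp(\hat\theta+T\hat\beta^{\rm P})$, define the one-step estimator
\[
\hat\ell=\ell(\hat\beta^{\rm P})+\frac1n\sum_{s\in\bX_n}\frac{g(s)}{\hat\rho(s)} .
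\]

\begin{theorem}\label{thm:poisson}
Assume [H1], [H2] and $\rho=\exp(\theta+T\beta)$. For almost every $Z$, the following statements hold.

(i) There is $C<\infty$ such that, for all $n$ and all $(\theta,\beta)\in[-M,M]\times\cD$,
\[
\E\|\hat\beta^{\rm P}-\beta\|_*\le C\delta_n,\qquad \E\|\hat\beta^{\rm P}-\beta\|_1\le Cn^{-1/(2a+3)} .
\]

(ii) $\hat\ell-\ell(\beta)=\G(g/\rho)+o_{\rm P}(n^{-1/2})$. In particular, if $\bX_n$ is Poisson, then $\sqrt n\{\hat\ell-\ell(\beta)\}$ converges in distribution to $N(0,\int_Wg^2/\rho)$.
\end{theorem}

By the delta method, (ii) gives root-$n$ inference for the dispersion $\int|s|^2\beta_i/\int\beta_i$ of a non-zero kernel, and hence comparisons between populations. Our main result removes the knowledge of the link.

\begin{theorem}\label{thm:auc}
Assume [H1] and let $\beta^0\in\cB$. For almost every $Z$ and every $L$, there are a neighbourhood $\cV$ of $\beta^0$ in $\cB$ and $C<\infty$ with the following property. For all $n$, all $\beta\in\cV$, all $f$ satisfying \eqref{eq:link}, and all $\bX_n$ with intensity $nf(T\beta)$ satisfying [H2],
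\[
\E\|\hat\beta^{\rm R}-\beta\|_*\le C\delta_n,\qquad \E\|\hat\beta^{\rm R}-\beta\|_1\le Cn^{-1/(2a+3)} .
\]
If $a>3/2$, the same bounds hold for $\hat\beta^{\rm A}$.
\end{theorem}

Note that $\delta_n=o(n^{-2/5})$. The filtered image $T\beta$ is thus recovered faster than the cube-root rate of isotonic estimation, although the link is only monotone. Finally, the rates cannot be improved, even locally and with a known link.

\begin{theorem}\label{thm:lower}
Assume [H1], and let $\bX_n$ be Poisson with intensity $n\exp(T\beta)$. Let $\beta^0\in\cB$ have a profile whose difference quotients are at most $-c_1<0$ on some interval. For almost every $Z$ and every neighbourhood $\cV$ of $\beta^0$ in $\cB$, there is $c>0$ such that, for all large $n$ and every estimator $\tilde\beta$,
\[
\sup_{\beta\in\cV}\E\|\tilde\beta-\beta\|_1\ge cn^{-1/(2a+3)},\qquad \sup_{\beta\in\cV}\E\|\tilde\beta-\beta\|_*\ge c\delta_n .
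\]
\end{theorem}

Such kernels $\beta^0$ are dense in $\cB$, by convexity.

\section{Discussion}\label{sec:discussion}

An isotropic kernel is a function of one variable, while an intensity is a function of two. We have shown that a single textured image turns this surplus into stable identification of any number of kernels, even when the link is unknown. The upper bounds use monotonicity only to bound the total variation of the profiles. They therefore also hold for centre-surround kernels with such a bound.

Several restrictions remain. The image is Gaussian, and the centre and isotropy of the kernels are assumed known. Theorem~\ref{thm:auc} is uniform only locally in $\beta$, and we do not know whether the refit is needed when $a\le3/2$. Problem \eqref{eq:auc} is not concave, and we make no claim about its computational cost. Finally, [H2] excludes cluster processes with a fixed mean number of ever larger clusters, such as the Thomas process simulated by \citet{ccd2020}.

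\appendix

\section{Stability results}\label{app:stability}

\subsection{Notation and preliminary results}

Below, $c$ and $C$ are positive constants whose values may change, and which may depend on $Z$ once $Z$ is fixed. The exponent $N$ can be taken as large as needed. Every $\beta\in\cD$ can be written as
\begin{equation}\label{eq:mixture}
\beta_i=\int_{(0,1]}\mathbf 1_{B_r}\,\nu_i(\dd r),
\end{equation}
where $\nu_i$ has mass at most $M$. For radial $\beta$, let $P\beta(x)=\int\beta(x,y)\dd y$, so that $\widehat\beta(\xi)=\widehat{P\beta}(|\xi|)$.

The interpolation inequality in the first lemma is of a type used in inverse problems with bounded variation \citep{alamo2020}.

\begin{lemma}\label{lem:entropy}
For $\gamma\in\cD-\cD$, we have $c\|\gamma\|_*\le\|\gamma\|_1\le C\|\gamma\|_*^{1/(a+1)}$. The $\varepsilon$-entropy of $(\cD,\|\cdot\|_*)$ is at most $C\varepsilon^{-1/(a+1)}$.
\end{lemma}

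\begin{proof}
The first inequality follows from $|\widehat\gamma|\le\|\gamma\|_1$ and $a>1$. By \eqref{eq:mixture}, $\gamma$ has bounded variation. If $\phi_t$ is a compactly supported mollifier of width $t\le1$, then
\[
\|\gamma\|_1\le\|\gamma-\phi_t*\gamma\|_1+C\|\phi_t*\gamma\|_2\le Ct+Ct^{-a}\|\gamma\|_* .
\]
Optimizing in $t$ gives the second inequality.

The second differences of step $t$ of $P\mathbf 1_{B_r}(x)=2(r^2-x^2)_+^{1/2}$ have $L^1$ norm at most $Cr^{1/2}t^{3/2}$. Hence $P\cD$ is bounded in the Besov space $B^{3/2}_{1,\infty}(\R)$, with supports in $[-1,1]$. Polar coordinates give $\|\beta\|_*\le C\|P\beta\|_{H^{1/2-a}}$. On a bounded interval, the unit ball of $B^{s_1}_{1,\infty}$ has entropy $O(\varepsilon^{-1/(s_1-s_2)})$ in $H^{s_2}$ whenever $s_1-s_2>1/2$ \citep[Section~3.3]{edmunds1996}. Here $s_1-s_2=a+1$.
\end{proof}

\begin{lemma}\label{lem:regularity}
Let $m=1$, or $m=2$ if $a>3/2$. For some $\alpha>0$, almost surely, $T\cD$ is bounded in $C^{m,\alpha}(D)$ for every disc $D$. Consequently $T:\cD\to C^m(D)$ is continuous.
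\end{lemma}

\begin{proof}
The usual bounds on Bessel functions give, uniformly in $r\le1$,
\[
|\widehat{\mathbf 1_{B_r}}(\xi)|\le C\jb\xi^{-3/2},\qquad|\partial_r\widehat{\mathbf 1_{B_r}}(\xi)|\le C\jb\xi^{-1/2}.
\]
Consider a spatial derivative of order at most $m$ of $(\mathbf 1_{B_r}*Z_i)(s)$. Its increments over a distance $t$ in $(s,r)$ have variance at most $C\int\jb\xi^{2m-3-2a}\min(1,t^2\jb\xi^2)\dd\xi$. This is bounded by a positive power of $t$, because $m<a+1/2$. By Kolmogorov's criterion, these Gaussian fields are H\"older continuous in $(s,r)$, and \eqref{eq:mixture} gives the bound. Continuity follows from $\|T\gamma\|_{L^\infty(D)}\le C\|\gamma\|_1$ by interpolation.
\end{proof}

We now decompose radial kernels along frequency shells. Let $\beta\in\cH$ be smooth. Expand $P\beta$ in Fourier series on $(-\pi,\pi)$, and multiply by an even cut-off equal to one on $[-2,2]$. This gives $\widehat{P\beta}(k)=\sum_{j\in\mathbb Z}\widehat{P\beta}(j)\varphi(k-j)$, for a fixed even Schwartz function $\varphi$. For $j\ge0$, define $\psi_j$ by
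\[
\widehat\psi_j(\xi)=\jb j^{a-1/2}\{\varphi(|\xi|-j)+\varphi(|\xi|+j)\},
\]
halved when $j=0$. Then
\begin{equation}\label{eq:shell}
T\beta=\sum_{i=1}^I\sum_{j\ge0}x_{ij}G_{ij},\qquad G_{ij}=\psi_j*Z_i,\qquad x_{ij}=\jb j^{1/2-a}\widehat{P\beta_i}(j).
\end{equation}
We use two estimates:
\begin{equation}\label{eq:shellbounds}
w_j(\xi):=|\widehat\psi_j(\xi)|\jb\xi^{-a}\le C\jb j^{-1/2}\jb{|\xi|-j}^{-N},\qquad\sum_{i,j}x_{ij}^2\le C\|\beta\|_*^2 .
\end{equation}
The first is immediate. For the second, the bounded support of $\beta$ gives $|\widehat\beta(\xi)|^2\le C\int|\widehat\beta(\eta)|^2\jb{\xi-\eta}^{-N}\dd\eta$. We apply this at $\xi=0$, and sum its integrals over the circles $|\xi|=j\ge1$ with weights $\jb j^{-2a}$.

In the next lemma, $\chi$ ranges over the rational translates and dilates of a fixed smooth bump function equal to one near the origin. The vector $e$ ranges over a countable dense subset of the unit circle.

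\begin{lemma}\label{lem:equi}
There are non-random $c_0,C_0>0$ such that the following holds almost surely. The map $T$ is bounded from $\cH$ to $L^2(D)$ for every disc $D$. Moreover, whenever $\|\beta^k\|_*=1$ and $\beta^k\to0$ weakly in $\cH$, we have for all $\chi$ and $e$
\[
\limsup_k\|\chi T\beta^k\|_2^2\le C_0\|\chi\|_2^2,\qquad\liminf_k\|\partial_e(\chi T\beta^k)\|_{H^{-1}}^2\ge c_0\|\chi\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be the Fourier multiplier with symbol $\mu=1$ or $\mu(\xi)=\mathrm i\,e\cdot\xi/\jb\xi$, and let $Q(\beta)=\|\Lambda(\chi T\beta)\|_2^2$. Its expectation is the deterministic quadratic form
\[
\bar Q(\beta)=(2\pi)^{-2}\int\widehat\beta(\xi)^\top S(\xi)\widehat\beta(\xi)\int|\mu(\eta)|^2|\widehat\chi(\eta-\xi)|^2\dd\eta\,\dd\xi\le C\|\chi\|_2^2\|\beta\|_*^2 .
\]
For the second symbol, the inner integral is $(2\pi)^2\|\chi\|_2^2(e\cdot\xi)^2/|\xi|^2+o(1)$ as $|\xi|\to\infty$. The functions $\widehat{\beta^k}$ are radial and tend to zero locally uniformly. Hence [H1] and polar coordinates give the stated bounds with $\bar Q$ in place of $Q$. It remains to show that $Q-\bar Q$ is almost surely a compact form on $\cH$.

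In the coordinates \eqref{eq:shell}, the matrix of $Q-\bar Q$ is
\[
Y_{ij,i'l}=\langle\Lambda(\chi G_{ij}),\Lambda(\chi G_{i'l})\rangle-\E\langle\Lambda(\chi G_{ij}),\Lambda(\chi G_{i'l})\rangle .
\]
Each entry is a centred quadratic form in the white noise that generates $Z$. In Fourier variables, its kernel is bounded by $Cw_j(\xi)w_l(\xi')\jb{\xi-\xi'}^{-N}$. By \eqref{eq:shellbounds},
\[
\E Y_{ij,i'l}^2\le C\iint w_j(\xi)^2w_l(\xi')^2\jb{\xi-\xi'}^{-2N}\dd\xi\,\dd\xi'\le C\jb{j+l}^{-1}\jb{j-l}^{-8}.
\]
All moments of a Gaussian quadratic form are comparable, so
\[
\E\sum_{j,l}\big(\jb{j+l}^{1/4}\jb{j-l}^2|Y_{ij,i'l}|\big)^8<\infty .
\]
Thus, almost surely, $|Y_{ij,i'l}|\le C\jb{j+l}^{-1/4}\jb{j-l}^{-2}$. By Schur's test, $Y$ is compact on $\ell^2$. The second estimate in \eqref{eq:shellbounds} transfers this to smooth kernels, and then to $\cH$ by density.
\end{proof}

The following improvement of integrability will absorb the effect of saddle points on the rank transform. Its proof uses the standard splitting of a vector into large and small coordinates.

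\begin{lemma}\label{lem:lr}
Almost surely, $\|T\beta\|_{L^{5/2}(W)}\le C\|\beta\|_*$ for all $\beta\in\cH$.
\end{lemma}

\begin{proof}
We treat one channel at a time and drop the index $i$. Fix a Schwartz function $\zeta$ with $\zeta\ge1$ on $W$ and $\widehat\zeta$ supported in $B_1$. For dyadic $K\ge8$ and $K\le j<2K$, let $G_j'$ be the part of $G_j$ with frequencies in $\{K/2\le|\xi|\le4K\}$. The variance of $G_j-G_j'$ is $O(j^{-N})$, so $\sum_j\|G_j-G_j'\|_{L^{5/2}(W)}<\infty$ almost surely. These remainders, and the terms with $j<8$, are therefore harmless.

The function $v_{K,x}=\zeta\sum_{K\le j<2K}x_jG_j'$ has its frequencies in $\{K/4\le|\xi|\le5K\}$. The Littlewood--Paley inequality gives $\|\sum_Kv_{K,x}\|_{5/2}^2\le C\sum_K\|v_{K,x}\|_{5/2}^2$. It thus suffices to prove that, almost surely,
\begin{equation}\label{eq:block}
\sup_K\ \sup_{x\in\R^K,\,\|x\|_2\le1}\|v_{K,x}\|_{5/2}<\infty .
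\end{equation}

The field $v_{K,x}$ is $\zeta$ times a white noise filtered by a multiplier $\sigma_x$. By \eqref{eq:shellbounds}, $\|\sigma_x\|_q\le CK^{1/q-1/2}\|x\|_q$. Taking $q=2$ gives $\E\|v_{K,x}\|_{5/2}\le C$. By the Hausdorff--Young and H\"older inequalities, $\|v_{K,x}\|_{5/2}$ is a Lipschitz function of the white noise, with constant at most $C\|\sigma_x\|_{10}\le CK^{-2/5}\|x\|_{10}$. Gaussian concentration yields
\[
\mathrm P(\|v_{K,x}\|_{5/2}>C)\le\exp(-cK^{4/5}\|x\|_{10}^{-2}),\qquad\|x\|_2\le1 .
\]

Round the coordinates of $x$ towards zero to multiples of $K^{-2}$. This changes the norm by at most $K^{-2}\sum_j\|\zeta G_j'\|_{5/2}$, whose expectation is summable over dyadic $K$. Write the rounded vector as $x'+x''$, where $x'$ keeps the coordinates larger than $K^{-1/4}$ in modulus.

There are at most $\exp(CK^{1/2}\log K)$ possible vectors $x'$, each with failure probability at most $\exp(-cK^{4/5})$. There are at most $\exp(CK\log K)$ vectors $x''$. Since $\|x''\|_{10}\le K^{-1/5}$, each has failure probability at most $\exp(-cK^{6/5})$. The Borel--Cantelli lemma proves \eqref{eq:block}.
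\end{proof}

\subsection{Proof of Theorem~\ref{thm:stability}}

\begin{proof}
Let $\nabla^\perp u=(-\partial_2u,\partial_1u)$. For $u\in C^1(\overline V)$ and $v\in L^2(V)$, put $J_uv=\mathrm{div}(v\nabla^\perp u)$. Then
\begin{equation}\label{eq:bracket}
\|J_uv\|_{H^{-1}(V)}\le\|\nabla u\|_\infty\|v\|_{L^2(V)},\qquad J_uF(u)=0\quad\text{for continuous }F.
\end{equation}
The identity holds because $F(u)\nabla^\perp u=\nabla^\perp\{\Phi(u)\}$, where $\Phi'=F$.

Let $u^0=T\beta^0$, and let $\cH_0$ be the closed hyperplane of $\cH$ on which $\sum_i\int\beta_i=0$. For an open disc $V$, consider two bounded operators with values in $H^{-1}(V)$, the first being vector-valued:
\[
\text{Case 1: } A^V\beta=\nabla T\beta,\quad\beta\in\cH;\qquad\text{Case 2: } A^V\beta=J_{u^0}T\beta,\quad\beta\in\cH_0 .
\]
We show that $A^V$ is almost surely bounded below. It suffices to consider discs with rational centre and radius. Steps 1--3 are applied to Case 1 first. In Case 2 we may then use that $T\gamma$ is non-constant on every disc, for every non-zero $\gamma\in\cH$.

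\emph{Step 1: for every disc $V$, $A^V$ has a finite-dimensional kernel and a closed range.} The argument is the localization principle of \citet{tartar1990}, in an elementary form. If the claim fails, there is a weakly null sequence with $\|\beta^k\|_*=1$ and $A^V\beta^k\to0$. Then $v_k=T\beta^k$ tends weakly to zero in $L^2(V)$. By Rellich's theorem, its product with any bounded function compactly supported in $V$ tends to zero in $H^{-1}$.

In Case 1, this gives $\partial_e(\chi v_k)\to0$ in $H^{-1}$ for $\chi$ supported in $V$, which contradicts Lemma~\ref{lem:equi}.

In Case 2, fix $\varepsilon>0$ with $\varepsilon^2<c_0/C_0$. Since $u^0$ is $C^1$ and non-constant on $V$, we can choose $\chi$ supported in $V$, a direction $e$ and $\lambda>0$ such that $|\nabla^\perp u^0-\lambda e|\le\varepsilon\lambda$ on the support of $\chi$. We have
\[
\mathrm{div}(\chi v_k\nabla^\perp u^0)=\chi J_{u^0}v_k+v_k\nabla\chi\cdot\nabla^\perp u^0\to0\quad\text{in }H^{-1}.
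\]
Hence $\|\partial_e(\chi v_k)\|_{H^{-1}}\le\varepsilon\|\chi v_k\|_2+o(1)$, which again contradicts Lemma~\ref{lem:equi}.

\emph{Step 2: a family of null sets.} We use an argument of prevalence type \citep{hunt1992}. Let $h\in C_c^\infty(\R^2)^I$ be non-zero, and write $\beta*h=\sum_i\beta_i*h_i$. Replacing $Z$ by $Z+th$ turns $A=A^V$ into $A_t=A+t\dot A_h+O(t^2)$. In Case 1, $\dot A_h\beta=\nabla(\beta*h)$. In Case 2,
\begin{equation}\label{eq:derivative}
\dot A_h\beta=\nabla^\perp u^0\cdot\nabla(\beta*h)-\nabla^\perp(T\beta)\cdot\nabla(\beta^0*h).
\end{equation}
Let $E_h$ be the set of images for which $A$ is bounded, has a finite-dimensional kernel and a closed range, and $\dot A_h(\ker A)$ is not contained in that range. This set is measurable, since the projections on the kernel and on the range are measurable functions of the image.

For $Z\in E_h$, the function $t\mapsto\dim\ker A_t$ has a strict local maximum at $0$. Indeed, suppose that $\dim\ker A_{t_k}\ge\dim\ker A$ along non-zero $t_k\to0$. As $A$ is bounded below on $(\ker A)^\perp$, unit vectors of $\ker A_{t_k}$ are within $O(|t_k|)$ of $\ker A$. So the orthogonal projection from $\ker A_{t_k}$ to $\ker A$ is injective for large $k$, hence bijective. Every $\beta\in\ker A$ is therefore a limit of vectors $\beta^k\in\ker A_{t_k}$. Then $\dot A_h\beta=-\lim A\beta^k/t_k$ lies in the range of $A$, a contradiction.

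A function on $\R$ has at most countably many strict local maxima. Thus $E_h$ meets every line parallel to $h$ in a countable set. By [H1], $h$ belongs to the Cameron--Martin space of $Z$. So $Z=Z'+\tau h$, with $\tau$ a non-degenerate normal variable independent of $Z'$. Fubini's theorem gives $\mathrm P(Z\in E_h)=0$.

The condition $Z\in E_h$ is open in $h$. Using a countable dense family, we conclude that almost surely
\begin{equation}\label{eq:generic}
\dot A_h(\ker A^V)\subset\mathrm{Ran}\,A^V\quad\text{for all }h .
\end{equation}

\emph{Step 3: \eqref{eq:generic} forces $\ker A^V=\{0\}$.} Suppose that $0\ne\beta\in\ker A^V$. As concentric discs $V'$ increase to $V$, the finite-dimensional spaces $\ker A^{V'}$ decrease to $\ker A^V$. We can therefore fix a strictly smaller concentric disc $V'$ with $\ker A^{V'}=\ker A^V$. An element of $\mathrm{Ran}\,A^V$ that vanishes on $V'$ then vanishes on $V$.

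Choose a channel $i$ with $\beta_i\ne0$ in Case 1, and with $\beta_i^0\ne0$ in Case 2. Let $r$ be the smallest radius such that $\overline{B_r}$ contains the support of $\beta_i$, and also that of $\beta^0_i$ in Case 2. Pick $s_0\in V\setminus\overline{V'}$, and let $\omega_0$ be the unit vector pointing from the centre of $V$ to $s_0$. Let $O$ be a disc around $s_0+r\omega_0$ at distance more than $r$ from $V'$.

If $h$ has only its $i$th component non-zero, and is supported in $O$, then $\dot A_h\beta$ vanishes on $V'$. By \eqref{eq:generic}, it vanishes on $V$. The Schwartz kernel of $h_i\mapsto\dot A_h\beta$, in variables $(s,y)$, is thus zero on $V\times O$. In the variables $s$ and $z=s-y$, it is zero on a product $O_1\times O_2$ of discs around $s_0$ and $-r\omega_0$.

In Case 1, this says that $\beta_i$ is constant on $O_2$. The constant is zero, because $O_2$ is not contained in $\overline{B_r}$. But $-r\omega_0$ is in the support of $\beta_i$ by rotation invariance, a contradiction.

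In Case 2, we have $r>0$. With $v=T\beta$, \eqref{eq:derivative} gives
\[
\nabla^\perp u^0(s)\cdot\nabla\beta_i(z)=\nabla^\perp v(s)\cdot\nabla\beta^0_i(z)\quad\text{on }O_1\times O_2 .
\]
In polar coordinates $z=\varrho\omega$, we have $\nabla\beta_i=b'(\varrho)\omega$ and $\nabla\beta_i^0=b_0'(\varrho)\omega$, where $b$ and $b_0$ are the profiles, viewed as distributions. Since $\omega$ ranges over an arc,
\[
b'(\varrho)\nabla u^0(s)=b_0'(\varrho)\nabla v(s)\quad\text{for $s\in O_1$ and $\varrho$ near $r$}.
\]
By the definition of $r$, the distributions $b'$ and $b_0'$ do not both vanish near $r$. Testing in $\varrho$, we obtain $(\lambda_1,\lambda_2)\ne(0,0)$ such that $T(\lambda_1\beta^0-\lambda_2\beta)$ is constant on $O_1$. Case 1 implies $\lambda_1\beta^0=\lambda_2\beta$. This is impossible, since $\beta\in\cH_0\setminus\{0\}$ and $\beta^0\notin\cH_0$.

\emph{Conclusion.} Being injective with closed range, $A^V$ is bounded below. In Case 1, this gives $\|\theta+T\beta\|_{L^2(V)}\ge c\|\beta\|_*$. Together with the boundedness of $T$, it proves (i).

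For (ii), Lemma~\ref{lem:regularity} and \eqref{eq:bracket} show that the lower bound of Case 2 persists, with half the constant, when $u^0$ is replaced by $T\beta$ with $\beta$ close to $\beta^0$. Since $\beta'-\beta\in\cH_0$ and $J_{T\beta}T\beta=0$,
\[
c\|\beta'-\beta\|_*\le\|J_{T\beta}T(\beta'-\beta)\|_{H^{-1}(V)}=\|J_{T\beta}\{T\beta'-F(T\beta)\}\|_{H^{-1}(V)}\le C\|T\beta'-F(T\beta)\|_{L^2(V)}. \qedhere
\]
\end{proof}

\section{Rates of convergence}\label{app:rates}

\subsection{Preliminary results}

We fix an image for which the conclusions of \ref{app:stability} hold. A function $w$ with bounded values and bounded gradient on $W$ sat\-is\-fies $|w|\ge\|w\|_\infty/2$ on a set of area at least $c\|w\|_\infty^2$. By Lemma~\ref{lem:regularity}, differences $w$ of functions $\theta+T\beta$ in our model therefore satisfy
\begin{equation}\label{eq:sup}
\|w\|_\infty\le C\|w\|_2^{1/2}.
\end{equation}
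The next lemma is the usual chaining and peeling argument \citep{vdvw1996}.

\begin{lemma}\label{lem:chaining}
Assume [H2]. Let $(\Theta,d)$ be a bounded metric space with $\varepsilon$-entropy at most $C\varepsilon^{-1/(a+1)}$. Suppose that
\[
\|h_\tau-h_{\tau'}\|_2\le Cd(\tau,\tau'),\qquad\|h_\tau-h_{\tau'}\|_\infty\le Cd(\tau,\tau')^\kappa,
\]
with $\kappa>1/(a+1)$. Then, uniformly in $n$ and $\tau_0\in\Theta$, the variable
\[
\Omega_n=\sup_{\tau\in\Theta}\frac{|\G(h_\tau-h_{\tau_0})|}{\delta_n\{d(\tau,\tau_0)+\delta_n\}}
\]
has bounded expectation.
\end{lemma}

\begin{proof}
Consider $k$ functions with $L^2$ norm at most $\sigma$ and supremum at most $\sigma'$. By [H2], they satisfy
\[
\E\max|\G h|\le C\sigma\{\log(2k)/n\}^{1/2}+C\sigma'\log(2k)/n .
\]
Chaining along nets of mesh $2^{-j}\delta$, for bounded $\delta$, gives
\begin{align*}
\E\sup_{d(\tau,\tau_0)\le\delta}|\G(h_\tau-h_{\tau_0})|&\le C\sum_{j\ge0}\big\{(2^{-j}\delta)^{1-\frac1{2a+2}}n^{-1/2}+(2^{-j}\delta)^{\kappa-\frac1{a+1}}n^{-1}\big\}\\
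&\le C\big(\delta^{1-\frac1{2a+2}}n^{-1/2}+n^{-1}\big).
\end{align*}
Now $n^{-1/2}=\delta_n^{1+1/(2a+2)}$ and $n^{-1}\le\delta_n^2$. Summing over the shells $\delta=2^j\delta_n$ yields $\E\Omega_n\le C\sum_j2^{-j/(2a+2)}$.
\end{proof}

We turn to the rank transform. Let $p_u$ denote the density, when it exists, of $u(s)$ for $s$ uniform on $W$. Call $W$ \emph{regular} if $\beta^0$ has a neighbourhood $\cV'$ in $\cB$ such that $\sup_{\beta\in\cV'}\|p_{T\beta}\|_q<\infty$ for every $q<\infty$.

\begin{lemma}\label{lem:density}
A rectangle on which $\nabla u^0$ does not vanish is regular. If $a>3/2$, then $W$ is almost surely regular.
\end{lemma}

\begin{proof}
Suppose that a partial derivative of $u$ is at least $\lambda$ in modulus on a square of side $l$. Then the image under $u$ of Lebesgue measure on that square has density at most $l/\lambda$. The first claim follows from a finite covering and Lemma~\ref{lem:regularity}.

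Let $a>3/2$. For $k=1,2$, take $h^k\in C_c^\infty(\R^2)^I$ with all components equal to the coordinate $s_k$ on a large disc. Then $\beta^0*h^k=s_k$ near $W$. Decomposing $Z$ along $h^1$ and $h^2$ gives $u^0(s)=u'(s)+\tau\cdot s$ near $W$, where $\tau$ is a non-degenerate normal vector independent of $u'$. By Sard's theorem applied to $\nabla u'$, the critical points of $u^0$ near $W$ are almost surely non-degenerate.

Let $u$ be close to $u^0$ in $C^2$ on a compact neighbourhood $W^+$ of $W$. Then $\nabla u$ is uniformly bi-Lipschitz on small discs around these finitely many critical points, and is bounded away from zero elsewhere. Hence $|\{s\in W^+:|\nabla u|\le t\}|\le Ct^2$.

Let $U_t=\{s\in W:t/2<|\nabla u|\le t\}$. Cover $U_t$ by those squares of a grid of side $\varepsilon t$ that meet it, with $\varepsilon$ small and fixed. These squares lie in $W^+\cap\{|\nabla u|\le2t\}$, so their number is bounded. On each of them, one partial derivative is at least $t/8$ in modulus. The contribution of $U_t$ to $p_u$ is thus bounded by $C$ and has integral at most $Ct^2$. Its $L^q$ norm is at most $Ct^{2/q}$, which is summable over dyadic $t\le C$.
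\end{proof}

\begin{lemma}\label{lem:rank}
Let $W$ be regular and $1<q<\infty$. For $\beta,\beta'\in\cV'$,
\[
\|\rk_{T\beta}-\rk_{T\beta'}\|_2\le C\|\beta-\beta'\|_*,\qquad\|\rk_{T\beta}-\rk_{T\beta'}\|_\infty\le C\|\beta-\beta'\|_*^{(1-1/q)/2}.
\]
\end{lemma}

\begin{proof}
Let $u=T\beta$ and $v=T\beta'$, and let $\Phi$ be the distribution function of $p_v$. Both $\rk_u$ and $\rk_v=\Phi(v)$ are uniformly distributed, and $\rk_u$ is comonotone with $\Phi(u)$. A comonotone coupling minimizes every $L^r$ distance, so $\|\rk_u-\Phi(u)\|_r\le\|\rk_v-\Phi(u)\|_r$. Consequently,
\[
\|\rk_u-\rk_v\|_r\le2\|\Phi(u)-\Phi(v)\|_r,\qquad r\in\{2,\infty\}.
\]
For $r=\infty$, the right side is at most $2\|p_v\|_q\|u-v\|_\infty^{1-1/q}$, and we apply \eqref{eq:sup}.

For $r=2$, let $p^*$ be the uncentred Hardy--Littlewood maximal function of $p_v$. Then $|\Phi(u)-\Phi(v)|\le|u-v|\,p^*(v)$. Moreover, $\int_Wp^*(v)^{10}=|W|\int(p^*)^{10}p_v\le C\|p_v\|_{11}^{11}$. H\"older's inequality gives $\|\rk_u-\rk_v\|_2\le C\|u-v\|_{5/2}$, and Lemma~\ref{lem:lr} concludes.
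\end{proof}

For a true kernel $\beta$, with $\rho=f(T\beta)$, define the loss of AUC
\[
\cE(\beta')=\int_W\rho\,(\rk_{T\beta}-\rk_{T\beta'}).
\]

\begin{lemma}\label{lem:excess}
The following bounds hold uniformly over links satisfying \eqref{eq:link}.

(i) For $\beta$ in a neighbourhood of $\beta^0$ and all $\beta'\in\cB$, we have $\cE(\beta')\ge c\|\beta'-\beta\|_*^2$.

(ii) Let $\varepsilon=\|T\beta'-T\beta\|_\infty$. Then $\cE(\beta')\le C|\{(s,t)\in W^2:|T\beta(s)-T\beta(t)|\le2\varepsilon\}|$. If $W$ is regular and $\beta\in\cV'$, then also $\cE(\beta')\le C\varepsilon^{2-2/q}$ for every $1<q<\infty$.
\end{lemma}

\begin{proof}
Let $u=T\beta$ and $v=T\beta'$. By symmetry in $s$ and $t$,
\begin{equation}\label{eq:pairs}
\cE(\beta')=\frac1{4|W|}\iint_{W^2}\{\rho(s)-\rho(t)\}\big[\sgn\{u(s)-u(t)\}-\sgn\{v(s)-v(t)\}\big]\dd s\,\dd t .
\end{equation}
The integrand is non-negative, and it vanishes unless $|u(s)-u(t)|\le2\varepsilon$. This gives the first bound in (ii). For the second, bound $|f(y)-f(y')|$ by the mass that the Stieltjes measure $\dd f$ gives to the closed interval between $y$ and $y'$. Then
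\[
\cE(\beta')\le C\int\Big(\int_{|y-z|\le2\varepsilon}p_u(y)\dd y\Big)^2\dd f(z)\le C\varepsilon^{2-2/q}.
\]

We prove (i). By Theorem~\ref{thm:stability}(i), $\nabla u^0$ is non-zero at some interior point of $W$. Choose local orthonormal coordinates centred at this point, and $l>0$, such that $Q=[-2l,2l]^2\subset W$ and $\partial_1u\ge c$ on $Q$ for all $\beta$ near $\beta^0$. Let $\Gamma$ be a Lipschitz constant on $Q$ for all of $T\cB$.

Take $l'<l$ small enough, and let $V=B_{l'}$. For $s\in V$ and $|y|\le l'$, there is then a unique point $t(s,y)\in[-l,l]\times\{y\}$ at which $u$ equals $u(s)$. It is a continuous function of $(u(s),y)$. Put $\Delta(s,y)=v(s)-v\{t(s,y)\}$, so that $|\Delta|\le4\Gamma l$.

For $\tau$ strictly between $0$ and $\Delta/(4\Gamma)$, the point $t'=t(s,y)+(\tau,0)$ lies in $Q$. The difference $v(s)-v(t')$ has the sign of $\Delta$. The difference $u(s)-u(t')$ has the opposite sign, and modulus at least $c|\tau|$. By \eqref{eq:link}, the integrand of \eqref{eq:pairs} at $(s,t')$ is at least $c|\tau|$. For fixed $s$, the map $(\tau,y)\mapsto t'$ preserves area. Integrating in $\tau$, and applying Jensen's inequality in $y$, we obtain
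\[
\cE(\beta')\ge c\int_V\int_{-l'}^{l'}\Delta(s,y)^2\dd y\,\dd s\ge c\int_V\{v-F(u)\}^2,
\]
where $F\{u(s)\}=(2l')^{-1}\int_{-l'}^{l'}v\{t(s,y)\}\dd y$. The function $F$ is continuous, so Theorem~\ref{thm:stability}(ii) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poisson}}

\begin{proof}
(i) Let $w=\log\hat\rho-\log\rho$ and $d=|\hat\theta-\theta|+\|\hat\beta^{\rm P}-\beta\|_*$. The log-intensities in the model are uniformly bounded. The definition of the estimator and Theorem~\ref{thm:stability}(i) give
\[
cd^2\le c\|w\|_2^2\le\int_W\rho\,(e^w-1-w)\le\G w .
\]
By Lemma~\ref{lem:entropy} and \eqref{eq:sup}, Lemma~\ref{lem:chaining} applies to the functions $\theta+T\beta$, with $\kappa=1/2>1/(a+1)$. Hence $cd^2\le\Omega_n\delta_n(d+\delta_n)$, so $d\le C\delta_n(1+\Omega_n)$. This proves the first bound. The second follows from Lemma~\ref{lem:entropy} and Jensen's inequality.

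(ii) Since $\int_Wg=0$ and $\int_Wgw=\ell(\hat\beta^{\rm P})-\ell(\beta)$,
\[
\hat\ell-\ell(\beta)=\G(g/\rho)+\int_Wg\,(e^{-w}-1+w)+\G(gv),\qquad v=1/\hat\rho-1/\rho .
\]
By \eqref{eq:sup}, the integral is at most $C\|w\|_2\|w\|_\infty=O_{\rm P}(\delta_n^{3/2})$, which is $o_{\rm P}(n^{-1/2})$.

For the last term, extend $v$ by its formula and multiply it by a smooth cut-off equal to one on $W$. By Lemma~\ref{lem:regularity} and part (i), $\|v\|_{H^\sigma}\to0$ in probability for some $\sigma>1$. The Cauchy--Schwarz inequality gives
\[
|\G(gv)|^2\le C\|v\|_{H^\sigma}^2\int|\G(ge^{\mathrm i\xi\cdot s})|^2\jb\xi^{-2\sigma}\dd\xi .
\]
Assumption [H2] implies $\E|\G h|^2\le C\|h\|_2^2/n$ for all $h\in L^2(W)$. So the last integral is $O_{\rm P}(1/n)$, which proves the expansion. The limit in the Poisson case is the central limit theorem for Poisson integrals.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:auc}}

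\begin{proof}
Write $h_\gamma=\rk_{T\gamma}$. Let $\beta^n\in\cB_n$ satisfy $\|\beta^n-\beta\|_1\le n^{-1/2}$, so that $\|T\beta^n-T\beta\|_\infty\le Cn^{-1/2}$. By \eqref{eq:auc},
\begin{equation}\label{eq:basic}
\cE(\hat\beta^{\rm A})\le\cE(\beta^n)+\G(h_{\hat\beta^{\rm A}}-h_{\beta^n}).
\end{equation}
As $\cB$ is bounded, it suffices to consider large $n$.

\emph{Step 1: localization.} We show that, for every neighbourhood $\cV'$ of $\beta^0$, there is a neighbourhood $\cV$ such that
\begin{equation}\label{eq:local}
\mathrm P(\hat\beta^{\rm A}\notin\cV')\le Ce^{-cn}\quad\text{uniformly over $\beta\in\cV$ and $f$}.
\end{equation}
By Lemmas~\ref{lem:excess}(i) and~\ref{lem:entropy}, if $\cV$ is small enough then $\cE\ge c_2>0$ outside $\cV'$.

For $s\ne t$, the Gaussian variable $u^0(s)-u^0(t)$ is non-degenerate. So, almost surely, $\{(s,t):u^0(s)=u^0(t)\}$ has measure zero. By the first bound in Lemma~\ref{lem:excess}(ii), after shrinking $\cV$ we have $\cE(\beta^n)\le c_2/2$ for large $n$.

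The event in \eqref{eq:local} then implies $\G(h_\gamma-h_{\beta^n})\ge c_2/2$ for some $\gamma\in\cB_n$. These functions are bounded by one. By [H2] and a union bound, the probability is at most $|\cB_n|e^{-cn}$, which proves \eqref{eq:local}.

\emph{Step 2: the rate on a regular window.} Suppose that $W$ is regular, with neighbourhood $\cV'$, and take $\cV$ in the interior of $\cV'$ as in Step 1. Choose $q\ge2a+3$ so large that $(1-1/q)(a+1)>2$. Lemma~\ref{lem:excess}(ii) gives $\cE(\beta^n)\le Cn^{-1+1/q}\le C\delta_n^2$. By Lemmas~\ref{lem:entropy} and~\ref{lem:rank}, Lemma~\ref{lem:chaining} applies to $\{h_\gamma:\gamma\in\cV'\}$, with $\tau_0=\beta$. Also $\beta^n\in\cV'$ and $\|\beta^n-\beta\|_*\le C\delta_n$.

Let $d=\|\hat\beta^{\rm A}-\beta\|_*$. On the event $\hat\beta^{\rm A}\in\cV'$, \eqref{eq:basic} and Lemma~\ref{lem:excess}(i) yield
\[
cd^2\le C\delta_n^2+C\Omega_n\delta_n(d+\delta_n),
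\]
so that $d\le C\delta_n(1+\Omega_n)$. With \eqref{eq:local}, this gives $\E d\le C\delta_n$. The $L^1$ bound follows from Lemma~\ref{lem:entropy}. By Lemma~\ref{lem:density}, the theorem is proved for $\hat\beta^{\rm A}$ when $a>3/2$.

\emph{Step 3: the refit.} Let $a>1$ and $\lambda=\max_W|\nabla u^0|>0$. Let $k_0$ be the first index with $\min_{W_{k_0}}|\nabla u^0|>3\lambda/4$. By Step 1 and Lemma~\ref{lem:regularity}, $\|\nabla T\hat\beta^{\rm A}-\nabla u^0\|_\infty\le\lambda/8$ outside an event of probability at most $Ce^{-cn}$.

When this bound holds, $W_{k_0}$ satisfies the selection rule. The selected rectangle $W_k$ thus has $k\le k_0$, and $\min_{W_k}|\nabla u^0|\ge7\lambda/16-\lambda/8>0$. It therefore belongs to a fixed finite family of rectangles, all regular by Lemma~\ref{lem:density}. Steps 1 and 2 apply to each of them. The error of $\hat\beta^{\rm R}$ is at most the sum of the errors of the corresponding estimators, which completes the proof.
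\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We may assume that the slope condition holds for the first profile on $[r_1,r_2]\subset(0,1)$. Let $K=\lceil n^{1/(2a+3)}\rceil$ and $t=(r_2-r_1)/K$. Fix a non-zero $\phi\in C_c^\infty(0,1)$ and an integer $m\ge a/2$. For $0\le j<K$, define
\[
\phi_j(s)=\phi\{(|s|-r_1)/t-j\},\qquad\gamma_j=\varepsilon t^{2m+1}\Delta^m\phi_j ,
\]
where $\Delta$ is the Laplacian. The functions $\gamma_j$ are radial, have disjoint supports and integrate to zero. Also $\|\nabla\gamma_j\|_\infty\le C\varepsilon$.

For small fixed $\varepsilon$ and large $n$, adding any subfamily of the $\gamma_j$ to $\beta_1^0$ therefore gives a kernel in $\cV$. The leading term of $\gamma_j$ is $\varepsilon t\phi^{(2m)}\{(|s|-r_1)/t-j\}$, so $\|\gamma_j\|_1\ge c\varepsilon t^2$. Moreover,
\[
\|\gamma_j\|_*\le C\varepsilon t^{2m+1}\|\phi_j\|_{H^{2m-a}}\le C\varepsilon t^{a+3/2}.
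\]
By Theorem~\ref{thm:stability}(i), two hypotheses that differ by a single $\gamma_j$ have Kullback--Leibler divergence at most $Cn\|\gamma_j\|_*^2\le C\varepsilon^2$. Assouad's lemma \citep[Section~2.7]{tsybakov2009} gives a maximal $L^1$ risk of at least $cKt^2\ge cn^{-1/(2a+3)}$.

For the norm $\|\cdot\|_*$, projecting $\tilde\beta$ on the closed convex set $\cB$ does not increase the loss. After this projection, Lemma~\ref{lem:entropy} and Jensen's inequality give $\E\|\tilde\beta-\beta\|_*\ge c(\E\|\tilde\beta-\beta\|_1)^{a+1}$, and the second bound follows from the first.
\end{proof}

\end{document}
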